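\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{question}{Open Question}

\title{A short proof of the $d$-pathwidth lower bound for
separable monotone branching programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper we revisit monotone nondeterministic branching programs in which every
source-sink path splits into at most $d$ read-once subpaths.
For a graph $G$ with no isolated vertices, let $\psi(G)$ be the CNF with one clause
$(u \vee e \vee v)$ per edge $e=\{u,v\}$.
Razgon proved that if $G$ has $d$-pathwidth at least $k$, then such a program for
$\psi(G)$ has size $\Omega((8/7)^{k/12})$.

We give a short self-contained proof of the stronger bound $(4/3)^{k/6}$ under the same
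assumptions. The proof consists of two greedy constructions, one splicing of paths,
and a count of subsets of $V(G)$.
\end{abstract}

\section{Introduction}

\subsection{Statement of results}
This paper concerns separable monotone read $d$ times branching programs
($d$-SMNBPs). Razgon \cite{splitting} introduced them together with the $d$-pathwidth
of a graph $G$, the least $k$ for which $G$ is a union of $d$ graphs of pathwidth at most $k$.
His main lower bound (Theorem 5 of \cite{splitting}) says that if $G$ has no isolated
vertices and has $d$-pathwidth at least $k$, then every $d$-SMNBP representing $\psi(G)$
has size $\Omega(\beta^k)$ for $\beta=(8/7)^{1/12} \approx 1.011$.\footnote{Numbering
and comparisons refer to the arXiv version of \cite{splitting} of January 2022.
That paper also has an upper bound for conjunctions of two OBDDs, which we do not treat.}
We prove this statement with $\beta=(4/3)^{1/6} \approx 1.049$ and no hidden constant
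(Theorem \ref{main}). As in \cite{splitting}, there is no restriction on $d$
or on the degrees of $G$.

The original proof relies on three statements proved in three appendices and on a
theorem from an earlier paper. These four ingredients are replaced as follows.
\begin{enumerate}
\item \emph{The program is not transformed.}
Appendix A of \cite{splitting} brings the program to a normal form `with yardsticks',
by subdivision, an analysis of minimally non-read-once nodes, and induction on $d$.
We cut a path of the given program greedily and allow the last arc of each piece
to violate the read-once condition. That arc is harmless because all the paths
that we compare contain it.

\item \emph{No special probability space is needed.}
Appendix B of \cite{splitting} establishes independence properties of a non-uniform
distribution on all the satisfying assignments. We use one assignment for each
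$U \subseteq V(G)$, setting an edge variable to true only when this is forced.
It then suffices to count the sets $U$ that avoid one of the four possible intersections
with each edge of a matching.

\item \emph{Paths are spliced at a common arc.}
Appendix C of \cite{splitting} looks for a node of the program that corresponds
to a prefix of an order of the variables. The prefix may fall between two nodes,
which leads to a case analysis and to the loss of half of a matching.
We use the arc between these nodes, and one argument handles the whole matching.

\item \emph{The graph-theoretic input is proved greedily.}
The inequality between pathwidth and matching width, which \cite{splitting}
takes from \cite{oblivious}, is proved here in a few lines from the definition of pathwidth.
\end{enumerate}

\subsection{Motivation}
Lower bounds for read $d$ times programs often record a number of nodes of a path
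that grows with $d$, and the exponent is then divided by this number.
In the bound of \cite{splitting}, $d$ enters only through the graph parameter.
Consequently, for $\psi(K_n)$ and a constant $0<a<1$, the bound is still exponential in a power of $n$ when $d \leq n^a$.
It is asked in \cite{splitting} whether anything similar holds for non-monotone
models. A short proof helps with this question by showing exactly what
has to be replaced.

\subsection{Related work}
We know of no proof of the theorem other than Razgon's, and we retain its outline.
The following ideas come from \cite{splitting}: associating with a piece of a path the
graph of the clauses that the piece must satisfy, ordering the variables by their first
possible occurrence, and taking a union bound over triples, each of which constrains
a large matching. Our contribution is the four changes listed above.

Splicing two accepting paths is the standard fooling argument for branching programs.
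It is applied to $\psi(G)$ in \cite{oblivious} and \cite{twotypes}.
The probability space of \cite{splitting} already appears in \cite{twotypes}, and a related
union bound is used by Lachish and Razgon \cite{lachish}. Our assignments are those
obtained from this space by setting every unforced edge variable to false.

The statement of Lemma \ref{matching} is due to Razgon (Section 5 of \cite{oblivious}).
His proof uses K\H{o}nig's theorem and a compatible sequence of minimum vertex covers.
Ours uses the familiar greedy rule for weighted bipartite matching.

\subsection{Structure of the paper}
The definitions are collected in Section \ref{sec:prelim}.
Section \ref{sec:lower} states the lower bound, derives its two consequences,
and proves it. The appendix contains the proof of Lemma \ref{matching}.

\section{Preliminaries} \label{sec:prelim}

\subsection{Models of Boolean functions}
We identify an assignment with the set of its true variables.
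All our CNFs are monotone, so a clause is a set of variables, and an assignment is
satisfying if it intersects every clause.
We speak of \emph{nodes} and \emph{arcs} of programs and of \emph{vertices} and
\emph{edges} of graphs.

\begin{definition}[{\bf Monotone programs}]
A \emph{monotone nondeterministic branching program} $Z$ is a directed acyclic
multigraph with a unique source and a unique sink, in which each arc is either unlabelled
or labelled with a variable. Its \emph{size} $|Z|$ is the number of arcs.
A path \emph{reads} the variables labelling its arcs.
The program \emph{represents} a CNF if the satisfying assignments are exactly the
sets $S$ for which some source-sink path reads only variables of $S$.
\end{definition}

\begin{definition}[{\bf Separable programs}]
A path is \emph{read-once} if no variable labels two of its arcs.
A monotone nondeterministic branching program is a \emph{$d$-SMNBP} if each of its
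source-sink paths is a concatenation of at most $d$ read-once paths.
\end{definition}

A path \emph{meets} a clause if it reads a variable of that clause.
If $Z$ represents a CNF, then every source-sink path meets every clause, because the set
of variables that it reads is a satisfying assignment.
A path may consist of a single node. By acyclicity, a path ending at a node, followed by a
path starting at that node, is again a path.

\subsection{Graphs and their structural parameters}
Graphs are finite and simple. A \emph{matching} is a set of pairwise disjoint edges.

\begin{definition}[{\bf Pathwidth and $d$-pathwidth}]
A \emph{path decomposition} of a graph $G$ is a sequence of subsets of $V(G)$, called
\emph{bags}, such that each edge is contained in a bag and the bags containing any given
vertex form a non-empty interval of the sequence.
The \emph{pathwidth} $pw(G)$ is the least $k$ for which $G$ has a path decomposition
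with bags of size at most $k+1$.
The \emph{$d$-pathwidth} $pw_d(G)$ is the least $k$ for which $G$ is a union of at most
$d$ subgraphs of pathwidth at most $k$.
\end{definition}

For a graph $G$ with no isolated vertices, $\psi(G)$ is the CNF over
$V(G) \cup E(G)$ that has the clause $C_e=\{u,e,v\}$ for every edge $e=\{u,v\}$.

\section{The lower bound in terms of $d$-pathwidth} \label{sec:lower}

\begin{theorem} \label{main}
Let $d$ and $k$ be positive integers, and let $G$ be a graph with no isolated vertices
and with $pw_d(G) \geq k$. Then every $d$-SMNBP $Z$ representing $\psi(G)$ satisfies
$|Z| \geq (4/3)^{k/6}$.
\end{theorem}

We first record the two consequences drawn in \cite{splitting}.

\begin{corollary}
For $n \geq 2$ and $d \geq 1$, every $d$-SMNBP representing $\psi(K_n)$ has size at least
$(4/3)^{(n-1)/(12d)}$.
\end{corollary}

{\bf Proof.}
A graph of pathwidth $p$ on at most $n$ vertices has at most $np$ edges,
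since each edge lies in the last bag containing one of its ends.
Hence $\binom{n}{2} \leq dn \cdot pw_d(K_n)$, that is, $pw_d(K_n) \geq (n-1)/(2d)$.
Apply Theorem \ref{main}.
$\blacksquare$

\medskip
The second consequence is conditional. Its hypothesis is Conjecture 1 of \cite{splitting},
which we understand to provide arbitrarily large graphs for each of the treewidths involved.

\begin{corollary}
Fix $d$. Suppose that there is $\alpha>0$ such that, for infinitely many $w$, there are
arbitrarily large graphs $G$ of treewidth $w$, with no isolated vertices, satisfying
$pw_d(G) \geq \alpha w \log_2 |V(G)|$.
Then there are no function $g$ and constant $c$ such that all monotone CNFs with $N$
variables and primal treewidth $w$ have $d$-SMNBPs of size at most $g(w)N^c$.
\end{corollary}

{\bf Proof.}
Take such a graph $G$ with $n$ vertices and $w \geq 2$.
The CNF $\psi(G)$ has at most $n^2$ variables. Its primal treewidth is $w$: for each edge $e$,
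attach a new bag $C_e$ to a bag of a tree decomposition of $G$ containing both ends of $e$.
Theorem \ref{main} gives the lower bound $n^{\gamma w}$, where $\gamma=\alpha \log_2(4/3)/6$.
For a fixed $w>2c/\gamma$ and large $n$, this exceeds $g(w)n^{2c}$.
$\blacksquare$

\medskip
The proof of Theorem \ref{main} uses two lemmas. The first one finds, on any source-sink path,
a piece that is responsible for a subgraph of large pathwidth.

\begin{lemma} \label{piece}
Let $d,k,G,Z$ be as in Theorem \ref{main}. Let $P$ be a source-sink path of $Z$ with nodes
$z_0, \dots, z_{\ell}$ and arcs $a_1, \dots, a_{\ell}$, where $a_j$ goes from $z_{j-1}$ to $z_j$.
Then there are indices $s<t$ and a spanning subgraph $H$ of $G$ with $pw(H) \geq k$ such that
\begin{enumerate}
\item[(i)] every path of $Z$ from $z_s$ to $z_{t-1}$ is read-once;
\item[(ii)] every path of $Z$ that starts at $z_s$ and ends with the arc $a_t$ meets
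$C_e$ for all $e \in E(H)$.
\end{enumerate}
\end{lemma}

{\bf Proof.}
Since $G$ has an edge and $P$ meets its clause, $\ell \geq 1$.
Put $t_0=0$. While $t_{i-1}<\ell$, let $t_i$ be the least $t>t_{i-1}$ such that some path
of $Z$ from $z_{t_{i-1}}$ to $z_t$ is not read-once, and let $t_i=\ell$ if there is no such $t$.
This gives $0=t_0< \dots <t_q=\ell$ and cuts $P$ into $q$ pieces.
By minimality, each pair $(s,t)=(t_{i-1},t_i)$ satisfies (i).

Each of the first $q-1$ pieces can be replaced by a path with the same ends that is not
read-once. Any partition of the resulting source-sink path into read-once subpaths has a
cut strictly inside each replacement, so it has at least $q$ parts. Hence $q \leq d$.

Let $H_i$ be the spanning subgraph of $G$ formed by the edges $e$ such that every path
starting at $z_{t_{i-1}}$ and ending with $a_{t_i}$ meets $C_e$.
If an edge $e$ were in no $H_i$, we could replace every piece by a path that does not meet $C_e$
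and obtain a source-sink path that does not meet $C_e$, which is impossible.
So $G=H_1 \cup \dots \cup H_q$. As $q \leq d$, some $H_i$ has pathwidth at least $k$.
Take $H=H_i$ and $(s,t)=(t_{i-1},t_i)$.
$\blacksquare$

\medskip
The second lemma is about graphs only. It is proved in the appendix.

\begin{lemma} \label{matching}
For every linear order of the vertices of a graph $H$, some non-empty prefix is joined
to the remaining vertices by a matching of size at least $pw(H)/2$.
\end{lemma}

{\bf Proof of Theorem \ref{main}.}
Let $n=|V(G)|$. For every $U \subseteq V(G)$, the assignment
\[
S_U=U \cup \{e \in E(G) \mid e \cap U=\emptyset\}
\]
satisfies $\psi(G)$. Fix a source-sink path $P_U$ that reads only variables of $S_U$.
For a triple $T$ of arcs, not necessarily distinct, let $\mathcal{U}(T)$ be the family of
all $U$ such that $P_U$ contains the arcs of $T$.
We show that every source-sink path contains a triple $T$ with
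\begin{equation} \label{rare}
|\mathcal{U}(T)| \leq (3/4)^{k/2}\, 2^n.
\end{equation}
Applied to the paths $P_U$, this shows that the families satisfying \eqref{rare} cover all
$2^n$ sets $U$. There are $|Z|^3$ triples, so $|Z|^3 \geq (4/3)^{k/2}$, as required.

Let $P$ be a source-sink path. Apply Lemma \ref{piece} to $P$ and keep its notation.
For $v \in V(G)$, let $f(v)$ be the least $j$ with $s<j<t$ such that some path of $Z$ from
$z_s$ to $z_j$ reads $v$, and let $f(v)=t$ if there is no such $j$.
Order the vertices by non-decreasing $f$ and apply Lemma \ref{matching} to $H$.
Let $j$ be the value of $f$ at the last vertex of the resulting prefix.
Then $s<j \leq t$, and $H$ has a matching $M$ of size at least $k/2$, each edge of which can be
written as $\{u,v\}$ with $f(u) \leq j \leq f(v)$. Put
\[
T=(a_{s+1},a_j,a_t).
\]

\begin{claim}
Let $e=\{u,v\} \in M$, where $f(u) \leq j \leq f(v)$. There are no $U,W \in \mathcal{U}(T)$
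with $U \cap e=\{u\}$ and $W \cap e=\{v\}$.
\end{claim}

{\bf Proof.}
Suppose that there are. Among the variables of $C_e$, the path $P_U$ can read only $u$
and the path $P_W$ can read only $v$. Both paths pass through $z_s$, $a_j$ and $a_t$.
Let $Q$ follow $P_W$ from $z_s$ to $z_j$ and then follow $P_U$ from $z_j$ to $z_t$.
Then $Q$ ends with $a_t$, so by (ii) some arc of $Q$ is labelled with a variable of $C_e$.
\begin{itemize}
\item This arc is neither $a_j$ nor $a_t$, since these lie on both $P_U$ and $P_W$.
\item It does not precede $a_j$. Otherwise $P_W$ reads $v$ between $z_s$ and $z_{j-1}$,
contrary to $f(v) \geq j$.
\item It does not lie between $a_j$ and $a_t$. Otherwise $j<t$ and $P_U$ reads $u$ between
$z_j$ and $z_{t-1}$. As $f(u) \leq j<t$, some path from $z_s$ to $z_{f(u)}$ reads $u$ as well.
Continuing it along $P$ to $z_j$ and along $P_U$ to $z_{t-1}$ gives a path that reads $u$
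twice, contrary to (i).
\end{itemize}
No arc of $Q$ remains, a contradiction.
$\square$

\medskip
Thus, for each $e \in M$, the intersection $U \cap e$ takes at most three values as $U$
ranges over $\mathcal{U}(T)$. The edges of $M$ are disjoint, so
\[
|\mathcal{U}(T)| \leq 3^{|M|}\, 2^{n-2|M|}=(3/4)^{|M|}\, 2^n,
\]
and \eqref{rare} follows from $|M| \geq k/2$.
$\blacksquare$

\medskip
The denominator $6$ in the exponent is the product of the factor $2$ of Lemma \ref{matching}
and the number of arcs in $T$. We do not know whether either loss is necessary.

\begin{question}
What is the supremum of the constants $\beta$ for which Theorem \ref{main} holds with
the bound $\Omega(\beta^k)$, uniformly in $d$?
\end{question}

\begin{thebibliography}{9}

\bibitem{lachish}
O.~Lachish and I.~Razgon.
Non-deterministic branching programs with logarithmic repetition cannot efficiently
compute small monotone CNFs.
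arXiv:1604.01560, 2016.

\bibitem{twotypes}
I.~Razgon.
Two types of branching programs with bounded repetition that cannot efficiently compute
monotone 3-CNFs.
arXiv:1510.05486, 2015.

\bibitem{oblivious}
I.~Razgon.
On oblivious branching programs with bounded repetition that cannot efficiently compute
CNFs of bounded treewidth.
\emph{Theory of Computing Systems}, 61(3):755--776, 2017. arXiv:1510.02951.

\bibitem{splitting}
I.~Razgon.
The splitting power of branching programs of bounded repetition and CNFs of bounded width.
\emph{Discrete Applied Mathematics}, 360:366--381, 2025. arXiv:2201.02173.

\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{matching}}
Name the vertices $1, \dots, n$ in the given order. Write each edge as $uv$ with $u<v$,
and call $u$ its left end, $v$ its right end, and $v-u$ its length.
Scan the edges from the longest to the shortest. \emph{Keep} an edge unless an edge
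kept earlier has the same left end or the same right end.
For $1 \leq i \leq n$, the kept edges $uv$ with $u \leq i<v$ form a matching $M_i$
between $\{1, \dots, i\}$ and the remaining vertices.
Let $B_i$ consist of $i$ and the ends of the edges of $M_i$.
We check that $B_1, \dots, B_n$ is a path decomposition of $H$.

Let $uv$ be an edge. If there is a kept edge $u'v$ with $u' \leq u$, then $u,v \in B_u$.
Otherwise $uv$ was rejected because of a kept edge $uv'$ with $v'>v$, and then $u,v \in B_v$.

A vertex $w$ lies in $B_w$, in $B_u, \dots, B_{w-1}$ if there is a kept edge $uw$,
in $B_w, \dots, B_{v-1}$ if there is a kept edge $wv$, and in no other bag.
These bags form an interval.

Since $|B_i| \leq 2|M_i|+1$, we conclude that $pw(H) \leq 2\max_i |M_i|$.
$\blacksquare$

\end{document}
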